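\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ones}{\mathbf 1}
\newcommand{\tran}{{\mathsf T}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\xbar}{\bar x}
\newcommand{\gbar}{\bar g}
\newcommand{\xhat}{\hat{\bs x}}
\newcommand{\What}{\widehat{\bs W}}
\newcommand{\tn}[1]{\lVert #1\rVert_K}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short convergence proof for gradient tracking\\ with periodic global averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

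\begin{abstract}
Gradient tracking with periodic global averaging (GT-PGA) is a decentralized optimization method in which every $\tau$th gossip round is replaced by an exact average. Feng and Jiang bounded its convergence rate for smooth nonconvex problems with stochastic gradients. We give a short, self-contained proof of their theorem. As an operator on whole trajectories of disagreement vectors, the mixing step is a nilpotent contraction. Nilpotence controls the response to changes in the gradients, and the Pythagorean theorem controls the response to noise. No unrolling of the recursion, summation by parts, or Lyapunov function is needed. The resulting bound has explicit constants and holds for a larger range of stepsizes.
\end{abstract}

\section{Introduction}

Consider a network of $n$ agents that must solve
\begin{equation} \label{eq:prob}
    \text{minimize} \quad f(x) := \frac1n \sum_{i=1}^n f_i(x)
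\end{equation}
over $x \in \reals^d$, when agent $i$ can only sample gradients of its own smooth, possibly nonconvex function $f_i$. In gradient tracking (GT) \cite{XZSX15,DS16,NOS17,QL18}, each agent mixes two vectors with its neighbors: its iterate and an estimate of the average gradient. Mixing is slow on sparse networks, and one remedy is to compute an exact average every $\tau$ iterations \cite{CYZ+21}. Feng and Jiang \cite{FJ24} applied this remedy to GT. Their main theorem describes how the rate of the resulting method, GT-PGA, depends on the period $\tau$ and on the mixing rate $\beta$ of the network.

Most of their proof is spent on the consensus error. Following \cite{SLJ+22,NJYU23}, they unroll a block-triangular recursion into weighted sums of matrix products. They then sum the noise by parts, estimate the sums at each iteration, and exchange the resulting double sums. A descent inequality and a bound on gradient increments are quoted from \cite{NJYU23} and \cite{SLJ+22}, respectively.

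Two recent analyses treat the same recursion on more general time-varying networks. Alghunaim \cite{Alg26} avoids unrolling by constructing a time-varying quadratic Lyapunov norm, for convex and strongly convex objectives. Song, Huang, and Pu \cite{SHP26} handle nonconvex objectives, random graphs, and state-dependent noise by combining several multi-step estimates in a Lyapunov function. Both state their bounds through the contraction over a window, so $\beta$ does not appear in them.

Our argument is of small-gain type, and its tools have a history. Nedi\'c, Olshevsky, and Shi \cite{NOS17} analyze GT through norms of whole sequences. Time-summed errors are used for nonconvex stochastic GT in \cite{ZY19,XKK21}. Separate gains for gradient perturbations and for noise appear in \cite{ACS26}, where they are computed from the unrolled recursion on a static network. Representing a time-varying linear system by a weighted shift is standard in control \cite{DL99}. We add the observation that, for GT-PGA, this representation yields both gains in a few lines. Our contributions are the following.
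\begin{itemize}
    \item We prove the main theorem of \cite{FJ24} without quoting any result on decentralized methods. The unrolled sums, the summation by parts, and the double sums are all replaced by one elementary fact (Lemma~\ref{lem:gain}).
    \item We obtain explicit constants under a weaker stepsize condition, and we make precise how the constants must depend on the stepsize.
\end{itemize}
Section~\ref{sec:algo} recalls the algorithm and states the results. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\ones \in \reals^n$ for the vector of ones, and we set $J := \frac1n \ones\ones^\tran$. A boldface vector in $\reals^{nd}$ stacks $n$ local vectors, and a bar denotes their average. A \emph{consensus vector} is one of the form $\ones \otimes y$ with $y \in \reals^d$.

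\section{GT-PGA and its convergence guarantee} \label{sec:algo}

At iteration $k$, agent $i$ holds an iterate $x_i^{(k)}$ and a tracking variable $g_i^{(k)}$, and it draws a sample $\xi_i^{(k)}$. Let $\nabla \bs F^{(k)}$ stack the stochastic gradients $\nabla F_i(x_i^{(k)};\xi_i^{(k)})$, and let $\nabla \bs f^{(k)}$ stack the true gradients $\nabla f_i(x_i^{(k)})$. Given a stepsize $\alpha > 0$, a mixing matrix $W \in \reals^{n\times n}$, and an integer $\tau \geq 1$, GT-PGA starts from an arbitrary $\bs x^{(0)}$ and from $\bs g^{(0)} = \nabla \bs F^{(0)}$, and iterates
\begin{subequations} \label{eq:gt}
\begin{align}
    \bs x^{(k+1)} &= (W^{(k)} \otimes I_d)\,(\bs x^{(k)} - \alpha \bs g^{(k)}), \label{eq:gt-x} \\
    \bs g^{(k+1)} &= (W^{(k)} \otimes I_d)\,\bs g^{(k)} + \nabla \bs F^{(k+1)} - \nabla \bs F^{(k)}. \label{eq:gt-g}
\end{align}
\end{subequations}
Here $W^{(k)} = J$ if $\tau$ divides $k+1$, and $W^{(k)} = W$ otherwise. The consensus error, the gradient noise, and the averaged gradient are
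\[
    \xhat^{(k)} := \bs x^{(k)} - \ones \otimes \xbar^{(k)}, \qquad
    \bs s^{(k)} := \nabla \bs F^{(k)} - \nabla \bs f^{(k)}, \qquad
    h^{(k)} := \frac1n \sum_{i=1}^n \nabla f_i(x_i^{(k)}).
\]
The vector $h^{(k)}$ is written $\overline{\nabla f}(\bs x^{(k)})$ in \cite{FJ24}, whose assumptions we adopt.

\begin{assumption}[Mixing matrix] \label{ass:mixing}
    $W\ones = W^\tran \ones = \ones$, and $\beta := \|W - J\|_2 \in (0,1)$.
\end{assumption}

\begin{assumption}[Smoothness] \label{ass:smooth}
    Every $\nabla f_i$ is $L$-Lipschitz on $\reals^d$, and $f^\star := \inf f > -\infty$.
\end{assumption}

\begin{assumption}[Noise] \label{ass:noise}
    The samples $\xi_i^{(k)}$ are mutually independent. For all $i$ and $k$,
    \[
        \E[s_i^{(k)} \mid \cF^{(k)}] = 0, \qquad \E[\|s_i^{(k)}\|^2 \mid \cF^{(k)}] \leq \sigma^2,
    \]
    where $\cF^{(k)}$ is generated by the samples drawn before iteration $k$.
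\end{assumption}

In \cite{FJ24} the conditioning is on $\bs x^{(0)},\ldots,\bs x^{(k)}$. Since the samples are independent, this gives the same conditional moments. We take $\bs x^{(0)}$ to be deterministic. For a random starting point independent of the samples, apply \eqref{eq:main} below conditionally and take expectations.

The gradients grow at most linearly and the noise has bounded variance. By induction, each $\bs x^{(k)}$ and $\bs g^{(k)}$ therefore has a finite second moment, which for fixed $k$ is bounded uniformly in $\alpha \leq \frac1{2L}$. As in \cite{FJ24}, the start of the run enters the bound through
\[
    \Delta := f(\xbar^{(0)}) - f^\star, \qquad C_0 := \sum_{k=0}^{\tau-1} \E\|\xhat^{(k)}\|^2,
\]
and convergence is measured by
\[
    S_K := \frac1{K+1} \sum_{k=0}^K \Big( \E\|h^{(k)}\|^2 + \E\|\nabla f(\xbar^{(k)})\|^2 \Big).
\]

\begin{theorem}[Convergence of GT-PGA] \label{thm:conv}
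    Under Assumptions~\ref{ass:mixing}--\ref{ass:noise}, if $0 < \alpha \leq \min\big\{\frac1{2L}, \frac1{4\beta\tau^2 L}\big\}$, then for every $K \geq 1$,
    \begin{equation} \label{eq:main}
        S_K \leq \frac{5L^2 C_0}{n(K+1)} + \frac{5\Delta}{\alpha(K+1)} + \frac{3\alpha L\sigma^2}{n} + \frac{40\,\alpha^2\beta^2\tau^2L^2\sigma^2}{1-\beta^2}.
    \end{equation}
    In particular,
    \begin{equation} \label{eq:FJ}
        S_K \leq \frac{\gamma_1 L^2}{nK} + \frac{\gamma_2\beta\tau^2L^2}{K} + \gamma_3\sigma^2 \left( \frac1{(1-\beta^2)\tau^2} + \frac1{\beta\tau^2 n} \right)
    \end{equation}
    for any $\gamma_1 \geq 5C_0$, $\gamma_2 \geq 5\Delta/(\alpha\beta\tau^2L^2)$, and $\gamma_3 \geq 5/2$.
\end{theorem}

Inequality~\eqref{eq:FJ} is \cite[Theorem~1]{FJ24}. It is stated there with unspecified constants, for $\tau \geq 2$, $K \geq \tau+1$, and $\alpha \leq \min\big\{\frac1{2L}, \frac1{4\sqrt6\beta\tau^2L}\big\}$. Three comments complete the comparison.
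\begin{itemize}
    \item The stepsize-dependent estimate behind that theorem is the first inequality in \cite[(11)]{FJ24}. It consists of the four terms of \eqref{eq:main}, with coefficients $8,8,4,64$ in place of $5,5,3,40$, and two further nonnegative terms. Thus \eqref{eq:main} implies it as well.

    \item At $\alpha = 1/(4\sqrt6\beta\tau^2L)$ we may take $\gamma_2 = 20\sqrt6\,\Delta/L$. The last step of \cite[(11)]{FJ24} substitutes this value of $\alpha$. For smaller stepsizes the factor $1/\alpha$ has to be kept. Indeed, let $d=1$, $F_i(x;\xi) = Lx^2/2$, and $x_i^{(0)} = 1$, so that Assumption~\ref{ass:noise} holds for every $\sigma>0$. Then $x_i^{(k)} = (1-\alpha L)^k$, and $S_K \to 2L^2$ as $\alpha \to 0$ for each $K$. Taking $K$ large and $\sigma$ small shows that \eqref{eq:FJ} cannot hold with constants independent of $(\alpha,K,\sigma)$.

    \item Our proof also gives \eqref{eq:main} with $\tau$ replaced by $\sum_{m<\tau}\beta^m \leq \min\{\tau, \frac1{1-\beta}\}$ in the last term and in the stepsize condition. The admissible stepsizes therefore do not shrink to zero as $\tau \to \infty$. The same sum appears in the analysis of gossip SGD in \cite{CYZ+21}.
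\end{itemize}

The usual tuning of the stepsize (see, e.g., \cite{KLB+20}) gives the following rate. Its last term decays as $K^{-2/3}$, whereas the corresponding term of \cite[Corollary~2]{FJ24} decays as $K^{-1/2}$.

\begin{corollary} \label{cor:conv}
    Under Assumptions~\ref{ass:mixing}--\ref{ass:noise}, suppose that $\Delta,\sigma>0$ and $K \geq 1$. Set $V := \beta^2\tau^2L^2\sigma^2/(1-\beta^2)$ and
    \[
        \alpha = \min\left\{ \frac1{2L},\ \frac1{4\beta\tau^2L},\ \Big(\frac{n\Delta}{L\sigma^2K}\Big)^{1/2},\ \Big(\frac{\Delta}{VK}\Big)^{1/3} \right\}.
    \]
    Then
    \[
        S_K \leq \frac{5L^2C_0}{nK} + \frac{(10+20\beta\tau^2)L\Delta}{K} + 8\Big(\frac{L\Delta\sigma^2}{nK}\Big)^{1/2} + 45\Big(\frac{V\Delta^2}{K^2}\Big)^{1/3}.
    \]
\end{corollary}

\section{Algorithm analysis} \label{sec:analysis}

Throughout this section Assumptions~\ref{ass:mixing}--\ref{ass:noise} hold and $K$ is fixed. A symbol without an iteration index denotes the whole \emph{trajectory} $z = (z^{(0)},\ldots,z^{(K)})$. We give square-integrable trajectories the Hilbert norm
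\[
    \tn{z}^2 := \frac1{K+1}\sum_{k=0}^K \E\|z^{(k)}\|^2,
\]
and use the same symbol for the induced operator norm. Thus $S_K = \tn{h}^2 + \tn{\nabla f(\xbar)}^2$.

Mixing preserves averages. Hence \eqref{eq:gt-g} and the initialization give $\gbar^{(k)} = h^{(k)} + \bar s^{(k)}$. Since the agents' noises are centered and independent given $\cF^{(k)}$, we have
\begin{equation} \label{eq:mean}
    \xbar^{(k+1)} = \xbar^{(k)} - \alpha\gbar^{(k)}, \qquad
    \E[\gbar^{(k)} \mid \cF^{(k)}] = h^{(k)}, \qquad
    \tn{\gbar}^2 \leq \tn{h}^2 + \frac{\sigma^2}{n}.
\end{equation}
The first lemma is standard (compare \cite[Lemma~5.1]{NJYU23}), and we include its proof.

\begin{lemma}[Descent inequality] \label{lem:descent}
    For every $\alpha>0$,
    \[
        S_K \leq \frac{2\Delta}{\alpha(K+1)} + \frac{L^2}{n}\tn{\xhat}^2 + \alpha L\tn{\gbar}^2.
    \]
\end{lemma}
\begin{proof}
    By smoothness and \eqref{eq:mean},
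    \[
        \E f(\xbar^{(k+1)}) \leq \E f(\xbar^{(k)}) - \alpha\,\E\langle \nabla f(\xbar^{(k)}), h^{(k)}\rangle + \frac{\alpha^2L}{2}\E\|\gbar^{(k)}\|^2.
    \]
    Insert $2\langle a,b\rangle = \|a\|^2+\|b\|^2-\|a-b\|^2$ and $\|\nabla f(\xbar^{(k)}) - h^{(k)}\|^2 \leq \frac{L^2}{n}\|\xhat^{(k)}\|^2$. Then sum over $k = 0,\ldots,K$, use $f \geq f^\star$, and divide by $\alpha(K+1)/2$.
\end{proof}

The matrix $\What^{(k)} := (W^{(k)} - J)\otimes I_d$ has norm at most $\beta$, annihilates consensus vectors, and is zero at every averaging step. Let $\cM$ be the operator on trajectories that applies these matrices and delays by one step:
\[
    (\cM\bs z)^{(0)} := 0, \qquad (\cM\bs z)^{(k+1)} := \What^{(k)}\bs z^{(k)} \quad (0 \leq k < K).
\]
Any $\tau$ consecutive steps include an averaging step, so
\begin{equation} \label{eq:M}
    \tn{\cM} \leq \beta \qquad\text{and}\qquad \cM^\tau = 0.
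\end{equation}
Consequently $I-\cM$ has the inverse $\cR := I + \cM + \cdots + \cM^{\tau-1}$. Call a trajectory $\bs v$ \emph{uncorrelated} if $\E[\bs v^{(j)}(\bs v^{(k)})^\tran] = 0$ whenever $j \neq k$.

\begin{lemma}[Mixing inequalities] \label{lem:gain}
    We have $\tn{\cR} \leq \tau$. Moreover, if $\bs v$ is uncorrelated, then
    \[
        \tn{\cR\cM\bs v} \leq \frac{\beta}{\sqrt{1-\beta^2}}\,\tn{\bs v}.
    \]
\end{lemma}
\begin{proof}
    The triangle inequality gives $\tn{\cR} \leq \sum_{m<\tau}\beta^m \leq \tau$. Next, $\bs z := \cR\cM\bs v$ satisfies $\bs z = \cM(\bs z+\bs v)$. Each $\bs z^{(k)}$ is a deterministic linear function of $\bs v^{(0)},\ldots,\bs v^{(k-1)}$, so $\bs z$ is orthogonal to $\bs v$. Hence $\tn{\bs z}^2 \leq \beta^2(\tn{\bs z}^2 + \tn{\bs v}^2)$, which rearranges to the claim.
\end{proof}

\begin{lemma}[Consensus inequality] \label{lem:consensus}
    If $0 < \alpha \leq \frac1{4\beta\tau^2L}$, then
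    \[
        \tn{\xhat}^2 \leq \frac{2C_0}{K+1} + \frac{n\alpha^2}{4}\tn{\gbar}^2 + \frac{16\,n\alpha^2\beta^2\tau^2\sigma^2}{1-\beta^2}.
    \]
\end{lemma}
\begin{proof}
    Let $\bs e := (\xhat^{(0)},0,\ldots,0)$ and $\bs u^{(k)} := \nabla\bs F^{(k)} - \nabla\bs F^{(k-1)}$, with $\nabla\bs F^{(-1)} := 0$. Subtracting the average from \eqref{eq:gt-x} gives $\xhat = \bs e + \cM(\xhat - \alpha\bs g)$. By \eqref{eq:gt-g} and the initialization, every entry of $\bs g - \cM\bs g - \bs u$ is a consensus vector. Applying $\cM$ gives $(I-\cM)\cM\bs g = \cM\bs u$. Therefore
    \begin{equation} \label{eq:identity}
        \xhat = \cR(\bs e - \alpha\cM\bs g) = \cR\bs e - \alpha\cR^2\cM\bs u.
    \end{equation}
    Both $\cR$ and $\cR^2\cM$ are polynomials in $\cM$. The power $\cM^m$ moves time $0$ to time $m$ and vanishes for $m \geq \tau$. So $\bs e$ and $\bs u^{(0)}$ contribute to \eqref{eq:identity} only at times $k<\tau$, and these times are accounted for by $C_0$.

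    Except at time $0$, the trajectory $\bs u$ equals $\bs\delta + \bs s - \bs s_-$, where
    \[
        \bs\delta^{(k)} := \nabla\bs f^{(k)} - \nabla\bs f^{(k-1)}, \quad \bs s_-^{(k)} := \bs s^{(k-1)} \quad (k \geq 1), \qquad \bs\delta^{(0)} = \bs s_-^{(0)} := 0.
    \]
    By Assumption~\ref{ass:noise}, each of $\bs s$ and $\bs s_-$ is uncorrelated and has norm at most $\sqrt n\,\sigma$. Thus Lemma~\ref{lem:gain} and the triangle inequality give
    \begin{equation} \label{eq:forward}
        \tn{\xhat}^2 - \frac{C_0}{K+1}
        \leq \alpha^2\tn{\cR^2\cM(\bs\delta+\bs s-\bs s_-)}^2
        \leq \alpha^2\tau^2\bigg(\beta\tau\tn{\bs\delta} + \frac{2\beta\sqrt n\,\sigma}{\sqrt{1-\beta^2}}\bigg)^2.
    \end{equation}
    The step $\bs x^{(k)} - \bs x^{(k-1)}$ is the orthogonal sum of $\xhat^{(k)} - \xhat^{(k-1)}$ and $-\alpha\,\ones\otimes\gbar^{(k-1)}$. By smoothness,
    \begin{equation} \label{eq:feedback}
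        \tn{\bs\delta}^2 \leq L^2\big(4\tn{\xhat}^2 + n\alpha^2\tn{\gbar}^2\big).
    \end{equation}
    Apply $(a+b)^2 \leq 2a^2+2b^2$ in \eqref{eq:forward}, insert \eqref{eq:feedback}, and use $2\alpha^2\beta^2\tau^4L^2 \leq \frac18$:
    \[
        \tn{\xhat}^2 \leq \frac{C_0}{K+1} + \frac12\tn{\xhat}^2 + \frac{n\alpha^2}{8}\tn{\gbar}^2 + \frac{8\,n\alpha^2\beta^2\tau^2\sigma^2}{1-\beta^2}.
    \]
    Since $\tn{\xhat}$ is finite, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
    Lemmas~\ref{lem:descent} and~\ref{lem:consensus} give
    \[
        S_K \leq \frac{2L^2C_0}{n(K+1)} + \frac{2\Delta}{\alpha(K+1)} + \Big(\alpha L + \frac{\alpha^2L^2}{4}\Big)\tn{\gbar}^2 + \frac{16\,\alpha^2\beta^2\tau^2L^2\sigma^2}{1-\beta^2}.
    \]
    By \eqref{eq:mean} and $\alpha L \leq \frac12$, the third term is at most
    \[
        \frac98\,\alpha L\Big(S_K + \frac{\sigma^2}{n}\Big) \leq \frac35\,S_K + \frac{9\alpha L\sigma^2}{8n}.
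    \]
    Subtracting $\frac35 S_K$ and multiplying by $\frac52$ yields \eqref{eq:main}. To obtain \eqref{eq:FJ}, use $\frac1{K+1} \leq \frac1K$ in the first two terms of \eqref{eq:main} and $\alpha L \leq \frac1{4\beta\tau^2}$ in the last two.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
    In the second term of \eqref{eq:main}, bound $1/\alpha$ by the sum of the reciprocals of the four entries of the minimum. In the third and fourth terms, bound $\alpha$ by the third and fourth entries, respectively.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

The dependence of Feng and Jiang's theorem on the network and on the period comes from the two properties in \eqref{eq:M}. The factor $\beta\tau^2$ in the stepsize condition bounds the norm of $\cR^2\cM$. The factor $\beta^2\tau^2/(1-\beta^2)$ in the noise term bounds its squared gain on uncorrelated inputs. Expanding $\cR^2\cM = \sum_m m\,\cM^m$ would lead back to the unrolled sums of \cite{FJ24}, and the proof is short because the operator is estimated one factor at a time. We have not tried to exploit spectral information about $W$ beyond $\beta$, which is known to improve the noise term on static networks \cite{ACS26}.

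\end{document}
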